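# The Price of Branching in Speculative Search: Tight High-Confidence Bounds under Descending Gaussian Quality

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative Search (SpecSearch; Wang et al., 2025) keeps a small model's thought when its score clears a threshold learned from earlier large-model thoughts. Its analysis follows a single reasoning path and does not say how many large-model calls a reliable threshold requires. We study this cost on search trees. We assume that large-model scores are Gaussian with known variance and that their mean never increases along a branch. Draft scores are arbitrary. A generator is *δ-safe* if, with probability at least $1-\delta$, it accepts no draft scoring below that mean. On each fixed search trace with at most $n$ drafts, we compare a generator's cost with that of the cheapest δ-safe generator for the trace.

For searches of width $b$ and depth $K$, the best ratio that can be guaranteed throughout the regime $\ln(1/\delta)\ge\ln^2(2n)$ is $\Theta(\log(2\min\{b,K\}))$. If the large model is called only within the current beam, as in SpecSearch, the best ratio for beam size $b$ and unrestricted depth is $\Theta(b)$. Thus SpecSearch's way of gathering evidence can be optimal up to a constant on one path, but on trees it must be supplemented by calls at ancestors.

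## 1 Introduction

Tree search improves the reasoning of large language models by exploring several intermediate thoughts at each step (Yao et al., 2023). SpecSearch (Wang et al., 2025) lowers its cost by letting a small model draft the thoughts. A draft is kept if its score exceeds an estimate of the large model's mean score. Otherwise the large model supplies a correction, which also updates the estimate. Because the large model's quality is assumed to fall with depth, old corrections give conservative thresholds for later steps.

However, two questions remain open. First, the guarantee of Wang et al. concerns only the probability that the threshold is high enough, and rejecting every draft would also achieve that. Second, their analysis keeps one thought per step, whereas their experiments use a wider beam and Monte Carlo tree search. On a tree, a correction is evidence about its own branch only, and that branch may be pruned.

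In this paper, we bound how far any threshold estimator, and any other way of spending large-model calls, can improve on this design. Our model has Gaussian large-model scores of known variance, means that do not increase along branches, and arbitrary draft scores. Safety must hold against adaptive searches, while costs are compared on fixed search traces. The orders below refer to the high-confidence regime $\ln(1/\delta)\ge\ln^2(2n)$. Outside it, the upper bounds lose a factor $1+\ln^2(2n)/\ln(1/\delta)$.

Our contributions are the following.

1. **The Cost of a Trace.** A covering program determines, up to a constant factor, the least expected number of calls that a safe generator can make on a given trace (Theorem 4.2).
2. **An Ancestor-Probing Generator.** One online generator comes within a factor $O(\log(2\min\{b,K\}))$ of this cost on every trace (Theorem 4.3).
3. **A Matching Lower Bound.** At every noise level, once δ is small enough, there are traces on which no safe generator can guarantee a better order (Theorem 5.1).
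4. **The Limit of the SpecSearch Design.** For generators that call the large model only within the current beam, the optimal factor is $\Theta(b)$ when depth is unrestricted (Theorem 5.2). A better threshold estimator cannot remove this loss.

## 2 Related Work

**Speculative Reasoning.** Token-level speculative decoding preserves the large model's distribution (Leviathan et al., 2023). Step-level methods replace this requirement by a score test (Liao et al., 2025; Wang et al., 2025). Purohit et al. (2026) express the expected number of large-model calls in terms of their verifier's acceptance probabilities. Yu et al. (2026) and Kiyani et al. (2026) learn routing or verification thresholds online with error control, for a stream of queries. We know of no earlier bound on the calls needed to certify drafts on a search tree.

**Inference under Monotonicity.** Averages over several window lengths are used for shape-restricted confidence bands (Dümbgen, 2003) and rotting bandits (Seznec et al., 2019). Monotone thresholding bandits (Cheshire et al., 2020; 2021) compare a fixed chain of means with one threshold. Here both the tree and the values to be tested arrive online. We borrow change-of-measure arguments from this area (Kaufmann et al., 2016). Our safety check combines a holdout sample with the stop-at-first-failure rule of fixed-sequence testing (see Angelopoulos et al., 2021).

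**Online Covering.** The closest algorithmic work is on online covering (Buchbinder and Naor, 2009). Gupta and Nagarajan (2014) obtain a ratio $O(\log k)$ for fractional programs with $k$ known nonzero coefficients per row, and our weight update is modeled on theirs. Rounding weights by a net goes back to Brönnimann and Goodrich (1995). Our problem requires two further steps. The coefficients are hidden and must be estimated from the samples being bought. The ratio must also depend on the width, although a row can have $K$ nonzero entries. The traces in Theorem 5.1 adapt Meyerson's (2005) parking-permit distribution and the binary-search adversary for online interval hitting (Even and Smorodinsky, 2014). We turn them into statistical lower bounds for all safe generators.

## 3 Background

**The SpecSearch Guarantee.** Wang et al. model large-model scores at step $k$ as Gaussian with mean $\mu_p^{(k)}$. Their Assumption 4.4 requires $\mu_p^{(k)}\le\gamma\mu_p^{(k-1)}$ for some $\gamma<1$. Their Theorem 4.6 addresses the event that every threshold is at least the corresponding mean. On that event, no draft below the mean is accepted. We take this consequence as our requirement.

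**Searches.** Nodes of the tree are reasoning prefixes. We write $u\preceq v$ if $u$ is an ancestor of $v$, and count each node as its own ancestor and descendant. The deepest common ancestor of $u$ and $v$ is $u\wedge v$. A *vertical path* is a contiguous part of a path from the root.

A search runs for at most $n$ rounds. In round $t$ it presents:

- a finite set $F_t$ of *live* prefixes, which it may still extend;
- a prefix $v_t\in F_t$;
- the score $x_t\in[0,1]$ of a draft thought extending $v_t$.

Initially $F_1$ contains only the root. Each member of $F_{t+1}$ either belongs to $F_t$ or is a newly created child of a member of $F_t$. The search has *width* $b$ if always $|F_t|\le b$, and *depth* $K$ if each path from the root has at most $K$ nodes. It is a *beam search* if the members of each $F_t$ have equal depth. Its selection rule is unrestricted.

**Assumption 3.1 (Descending Gaussian Quality).** Each node $u$ has an unknown quality $\mu(u)\in[0,1]$, fixed at its creation and at most the quality of its parent. A large-model call at $u$ returns a fresh score with law $\mathcal N(\mu(u),\sigma^2)$.

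Appendix A.6 discusses a known decay factor γ.

**Generators.** A generator knows $n$, σ and δ. In each round it makes finitely many calls at existing nodes and accepts or rejects the draft. A rejection requires a fresh call at $v_t$, the *correction*. The search may adapt to the decisions and corrections. A generator is *local* if it calls only at live prefixes. SpecSearch is local.

**Definition 3.2 (Safety and Optimal Cost).** A generator is *δ-safe* if, for every search satisfying Assumption 3.1,
$$\Pr\big(\text{some draft with }x_t<\mu(v_t)\text{ is accepted}\big)\le\delta .$$
An *instance* is a fixed sequence $(F_t,v_t,x_t)_t$ with fixed qualities μ. A generator's *cost* on it is the expected number of calls. OPT is the infimum of this cost over all δ-safe generators.

A generator competing for OPT may be designed for the instance, but it must remain safe on all others. Drafts with $x_t=1$ can always be accepted, and we call them *free*. Throughout, $\delta\le1/256$ and
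$$L=\ln(1/\delta),\qquad \kappa=1+\frac{\ln^2(2n)}{L}.$$
The high-confidence regime is $\kappa\le2$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 4 Ancestor Probing for Speculative Search

Section 4.1 motivates the method. Sections 4.2 and 4.3 describe the rejection mechanism and the placement of calls. Section 4.4 states the guarantees.

### 4.1 Overview of the Framework

**Motivation 1: With good drafts, certification is the remaining cost.** In the analysis of Wang et al., drafts are Gaussian with mean at most the large model's. Each therefore fails a valid threshold with probability at least $1/2$. Larger savings require better drafts, which their implementation seeks by drawing $2N$ and keeping at most $N$. We allow arbitrary draft scores and ask what it costs to establish that good drafts are good.

**Motivation 2: Deep calls are more informative, but shallow calls are more widely useful.** A call at $u\preceq v_t$ is evidence that $x_t\ge\mu(v_t)$ only to the extent that $\mu(u)<x_t$. Its contribution is
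$$c_t(u)=\min\Big\{1,\frac{(x_t-\mu(u))_+^2}{\sigma^2L}\Big\}\qquad(u\preceq v_t).$$
We set $c_t(u)=0$ if $u\not\preceq v_t$ or the draft is free. This coefficient grows toward $v_t$, but a deeper node has fewer descendants to serve.

**Motivation 3: The forks of the live set are the decisive locations.** Let
$$R_t=\{v_t\wedge f:f\in F_t\},\qquad w=\max_t|R_t|\le\min\{b,K\}.$$
A call at an ancestor of $v_t$ can be moved down to the next member of $R_t$ without losing any live descendant.

**Overview.** Weights $y\ge0$ on the nodes *cover* round $t$ if $\sum_u y(u)c_t(u)\ge1$. Define
$$\Gamma=\min_{y\ge0}\Big[\sum_u y(u)+\#\{\text{non-free rounds not covered by }y\}\Big].\tag{1}$$
We show that Γ measures OPT. Our generator approximates (1) online, using its own samples to estimate the coefficients.

### 4.2 Safe Rejection Mechanism

A *probe* at $u$ is a pair of calls, giving a *working* sample and a *holdout* sample. Holdout samples are never shown to the search. Put
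$$J=\lceil\log_2(3n+1)\rceil,\qquad\lambda=14\ln(2n),\qquad\Lambda=16(L+J\lambda),$$
so that $\Lambda/L=O(\kappa)$.

**Testing a Draft.** Free drafts are accepted. For any other draft, list the probes at ancestors of $v_t$, deepest node first and chronologically within a node. Block $j\ge0$ consists of positions $2^j,\dots,2^{j+1}-1$. Only complete blocks are used. With $\bar Y_j$ the average working sample in block $j$, let
$$T_j=\frac{2^j(x_t-\bar Y_j)_+^2}{\sigma^2},\qquad T=\sum_jT_j .$$
Define $T'$ in the same way from the holdout samples.

- If $T<\Lambda$, reject.
- If $T\ge\Lambda$ and $T'\ge\Lambda/4$, accept.
- Otherwise *halt*: stop probing, and reject this and every later non-free draft with one call each.

The holdout protects against a search that favors branches whose working samples happened to be low.

**Estimating the Coefficients.** For $u\preceq v_t$, let $p_t(u)$ count the probes on the path from $u$ to $v_t$. If $p_t(u)=0$, set $\hat a_t(u)=1$. Otherwise choose $j$ with $2^{j+1}-1\le p_t(u)\le2^{j+2}-2$ and set
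$$\hat a_t(u)=\min\Big\{1,\frac{2(T_j+\lambda)}{2^j\Lambda}\Big\}.$$
This is an upper estimate of $a_t(u):=(L/\Lambda)\,c_t(u)$.

A probing rule is *admissible* if it never reads holdout samples and never puts more than $3n$ probes on a path from the root. Node weights $z\ge0$ are *backed* if every vertical path containing $p$ probes has weight at most $6p+4$.

**Lemma 4.1 (Properties of the Mechanism).**

(a) With any admissible probing rule, the mechanism is δ-safe.

(b) With any admissible rule and on any instance, the following holds with probability at least $1-1/n$. The mechanism never halts, and $\hat a_t(u)\ge a_t(u)$ for all non-free rounds $t$ and all $u\preceq v_t$.

(c) Suppose the path to $v_t$ contains at most $3n$ probes, $z$ is backed, and $T<\Lambda$. Then $\sum_{u\preceq v_t}\hat a_t(u)z(u)\le55$.

### 4.3 Ancestor-Probing Thought Generator

The generator keeps fractional weights and converts them into probes by the following procedure.

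**Repair.**

1. Probe each node $u$ until it has at least $\lfloor z(u)\rfloor$ probes.
2. While some probe-free vertical path has weight at least 4, probe a node on it that leaves weight at least 1 strictly above and strictly below it on that path.

The node in step 2 exists because every unprobed node has weight below 1. One can take the node just after the shortest initial segment of weight at least 1.

**Algorithm 1 (Ancestor-Probing Generator).** Let $\eta=1/56$, and give each new node weight $z(u)=0$. In each round, apply the mechanism of Section 4.2. When it rejects because $T<\Lambda$:

1. Compute $\hat a_t$.
2. Probe $v_t$ and return the working sample as the correction.
3. For every $u\preceq v_t$, update
$$z(u)\leftarrow z(u)+\eta\Big(\hat a_t(u)z(u)+\frac{\mathbf 1\{u\in R_t\}}{|R_t|}\Big).\tag{2}$$
4. Run Repair.

The algorithm does not need to know $b$, $K$ or $w$.

### 4.4 Theoretical Guarantee of Near-Optimal Cost

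All results use Assumption 3.1. Proofs are in Appendix A. The first theorem identifies the least cost of safety on a given trace.

**Theorem 4.2 (Cost of an Instance).** On every instance,
$$\Gamma/10\le\mathrm{OPT}\le O(\kappa)\,\Gamma .$$

The upper bound uses a generator designed for the instance. The next theorem bounds the loss from knowing neither the qualities nor the future of the search.

**Theorem 4.3 (Guarantee for Ancestor Probing).** Algorithm 1 is δ-safe. Its total number of calls is at most six times its number of rejections. On every instance, its cost is at most
$$O\big(\kappa\log(2w)\big)\cdot\mathrm{OPT},\qquad w\le\min\{b,K\}.$$

## 5 Lower Bounds

We first show that the logarithm is necessary.

**Theorem 5.1 (Price of Branching).** Let $W\ge2$ be an integer. In each case below, there are an $n$ with $\kappa\le2$ and a finite family of instances with $\mathrm{OPT}>0$ such that every δ-safe generator has cost $\Omega(\log W)\cdot\mathrm{OPT}$ on some member.

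(a) The noise level $\sigma>0$ is arbitrary, and δ is sufficiently small in terms of σ and $W$. The instances have width and depth at most $W$. Alternatively, they can be beam searches of width $W$ and larger depth.

(b) We have $L\ge\ln^2(4W)$ and $\sigma\sqrt L\le1/(2W)$. The instances are beam searches of width and depth at most $W$, and $n=2W$.

Taking $W=\min\{b,K\}$ matches Theorem 4.3. We next consider generators that, like SpecSearch, never return to a prefix that has left the beam.

**Theorem 5.2 (Price of Staying in the Beam).**

(a) There is a local δ-safe generator with cost $O(\kappa b)\cdot\mathrm{OPT}$ on every beam-search instance of width $b$.

(b) Fix $b\ge2$ and $\sigma>0$, let δ be sufficiently small, and put $m=\lceil4\sigma^2L\rceil$ and $n=bm+2$. Then $\kappa\le2$, and there is a finite family of beam-search instances of width $b$ and depth $m+2$, each with $bm$ non-free drafts, such that:

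- Algorithm 1 has cost $O(m)$ on every member;
- every local δ-safe generator has cost at least $\frac3{20}bm$ on some member.

For $b=1$, part (a) says that two calls per rejection, both at the current prefix, suffice to come within $O(\kappa)$ of OPT. In part (b), a local generator saves at most a constant factor over correcting every draft, whatever its threshold estimator. Ancestor probing saves a factor $\Omega(b)$.

## 6 Conclusion

Under descending Gaussian quality and at high confidence, the optimal overhead for certifying drafts online is logarithmic in the smaller of the search's width and depth. It becomes linear in the beam size when calls are confined to the beam.

The cost comparisons treat the search trace as given, and the lower bounds use worst-case traces and draft scores. Safety concerns evaluator scores rather than final accuracy. We have not optimized the constants, which are large, or run experiments. Whether the factor κ can be removed at moderate confidence remains open.

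## A Theoretical Analysis

For a given instance, let $y^*$ attain the minimum in (1), and put $y=(\Lambda/L)y^*$. "Covered" means covered by $y^*$, so every covered round satisfies
$$\sum_u y(u)a_t(u)\ge1.\tag{3}$$
The function $a_t$ is at most 1 and is nondecreasing along the path from the root to $v_t$.

If all drafts are free, our generators make no calls. Otherwise $\Gamma\ge1$, because $c_t\le1$. Additive constants can therefore be absorbed into multiples of Γ.

### A.1 Proof for Lemma 4.1

Let $\bar\mu_j$ be the average quality over the probes in block $j$.

**(a)** Consider an auxiliary run, with the same noise, that accepts whenever $T\ge\Lambda$ and never halts. It is independent of the holdout noise. Let τ be its first round that accepts a draft with $x_\tau<\mu(v_\tau)$.

The real run agrees with the auxiliary run until it halts, and afterwards it accepts only free drafts. An unsafe acceptance therefore requires that τ exists and that $T'\ge\Lambda/4$ in round τ.

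Condition on the auxiliary run. In round τ, every block has $\bar\mu_j\ge\mu(v_\tau)>x_\tau$. Hence $T'$ is at most the sum of the squared standardized holdout errors of the blocks. These errors are independent standard normals, and there are at most $J$ of them. Markov's inequality gives
$$\Pr(T'\ge\Lambda/4)\le e^{-\Lambda/16}\,\mathbb E e^{\chi_J^2/4}=\delta e^{-J\lambda}2^{J/2}\le\delta .$$

**(b)** Label the $i$-th probe at $u$ by $(u,i)$. Fix a round $t$. The path to $v_t$ is fixed by the instance and has at most $n$ nodes. It thus carries at most $3n^2$ possible labels, in a fixed order.

Each block consists of the chronologically first $k$ probes whose labels lie in some interval of this order, for some $k\le3n$. Whether a probe lies in a fixed interval is determined before its noise is drawn. The successive standardized working errors in that interval are therefore an initial segment of an i.i.d. standard normal sequence. The same holds for the holdout errors.

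Take a union bound over rounds, intervals, values of $k$ and the two kinds of sample. Except with probability
$$n\cdot9n^4\cdot3n\cdot2\cdot2e^{-\lambda/2}=\frac{108n^6}{(2n)^7}\le\frac1n,$$
both averages of every block $j$ are within $\sigma\sqrt{\lambda/2^j}$ of $\bar\mu_j$. Assume this event.

If $T\ge\Lambda$, the triangle inequality gives $\sqrt{T'}\ge\sqrt T-2\sqrt{J\lambda}\ge\sqrt\Lambda/2$. So the mechanism never halts.

If $p_t(u)\ge2^{j+1}-1$, then block $j$ lies at or below $u$, and $\bar\mu_j\le\mu(u)$. Therefore
$$\frac{(x_t-\mu(u))_+^2}{\sigma^2}\le\frac{(\sqrt{T_j}+\sqrt\lambda)^2}{2^j}\le\frac{2(T_j+\lambda)}{2^j}.$$
Together with $a_t\le1$, this gives $\hat a_t\ge a_t$.

**(c)** The nodes with $p_t(u)=0$ have total weight at most 4. The nodes assigned to block $j$ lie on a vertical path with at most $2^{j+2}-2$ probes, so their total weight is at most $24\cdot2^j$. Since $J\lambda\le\Lambda/16$,
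$$\sum_{u\preceq v_t}\hat a_t(u)z(u)\le4+\frac{48(T+J\lambda)}{\Lambda}\le55.\qquad\blacksquare$$

### A.2 Proof for Theorem 4.2

**Lemma A.1 (Evidence Needed for Acceptance).** Fix an instance, a δ-safe generator and a non-free round $t$. Let $S_t$ be the sum of $c_t(u)$ over all calls made before the decision in that round, where $u$ is the node called. Then
$$\Pr(\text{accept in round }t)\le\tfrac14+2\,\mathbb ES_t .$$

*Proof.* Take $x'\in(x_t,1]$. Set $\mu'(u)=\max\{\mu(u),x'\}$ for $u\preceq v_t$, and $\mu'=\mu$ elsewhere. These qualities satisfy Assumption 3.1, and under them acceptance in round $t$ is unsafe. Write $\Pr'$ and $\mathbb E'$ for this alternative.

Fix an integer $B$. Let $E$ be the event that round $t$ accepts, that $S_t<1/2$, and that at most $B$ calls precede the decision. Then $\Pr'(E)\le\delta$.

Stop at the decision or just before call $B+1$, whichever comes first. For the $i$-th call, made at $u_i$, put $d_i=(\mu(u_i)-\mu'(u_i))/\sigma$, and let $\xi_i$ be its standardized error under $\mu'$. With $D=\sum_id_i^2$, the likelihood ratio of μ to $\mu'$ is
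$$Z=\exp\Big(\sum_id_i\xi_i-D/2\Big).$$
The variable $Z^2e^{-D}=\exp(2\sum_id_i\xi_i-2D)$ is a stopped exponential martingale, so its $\mathbb E'$-mean is 1.

On $E$, no term of $S_t$ is truncated at 1. Thus $D\le L/2+2B(x'-x_t)/\sigma^2$. By Cauchy–Schwarz,
$$\Pr(E)^2\le{\Pr}'(E)\,\mathbb E'[Z^2\mathbf 1_E]\le\delta\exp\big(L/2+2B(x'-x_t)/\sigma^2\big).$$
Let $x'\downarrow x_t$ and then $B\to\infty$. This gives $\Pr(\text{accept},\,S_t<1/2)\le\delta^{1/4}\le1/4$. Finally, $\Pr(S_t\ge1/2)\le2\,\mathbb ES_t$. ∎

**Lemma A.2 (Cost of Repair).** After Repair, the weights are backed. If weights only increase, all executions of Repair together make at most $2\sum_uz(u)$ probes.

*Proof.* After Repair, a node with $k\ge1$ probes has weight below $k+1\le2k$. A vertical path with $p$ probes has at most $p+1$ probe-free stretches, each of weight below 4. Its weight is therefore at most $2p+4(p+1)$.

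Step 1 makes at most $z(u)$ probes at each node $u$. For step 2, delete from the tree all nodes probed by that step. Call a remaining component *heavy* if its weight is at least 1. Each new deletion splits one component into pieces of which at least two are heavy, so it increases the number of heavy components. Adding nodes or weight cannot decrease that number. Heavy components are disjoint, so there are at most $\sum_uz(u)$ of them. ∎

We now prove the theorem.

**Lower bound.** Take a δ-safe generator of finite cost $C$. Give each node $u$ a weight equal to eight times the expected number of calls at $u$. By Lemma A.1, these weights cover every non-free round that is accepted with probability at least $1/2$. Every other non-free round causes a correction with probability above $1/2$, so there are at most $2C$ such rounds. Hence $\Gamma\le10C$.

**Upper bound.** Put $z=56y$. If $2\sum_uz(u)>3n$, rejecting every draft costs at most $n=O(\kappa)\Gamma$.

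Otherwise, give each node its weight $z(u)$ when it is created, and run Repair before each test. Corrections are single calls and are not recorded as probes. On any other search, assign the same list of weights in order of node creation, followed by zeros. By Lemma A.2 this rule is admissible, so the generator is δ-safe.

Assume the event of Lemma 4.1(b). In a covered round, (3) gives $\sum_{u\preceq v_t}\hat a_t(u)z(u)\ge56$. By Lemma 4.1(c), the draft is accepted. The complementary event contributes at most $n\cdot\frac1n$ expected corrections. The cost is therefore at most $4\sum_uz(u)+\Gamma+1=O(\kappa)\Gamma$. ∎

### A.3 Proof for Theorem 4.3

**Safety and calls per rejection.** We claim that after $r$ executions of steps 1–4, the weights are backed, their total is at most $r$, and at most $3r$ probes have been made. New nodes have weight zero and preserve these properties.

At the next execution, Lemma 4.1(c) shows that (2) adds at most $\eta(55+1)=1$ to the total weight. Lemma A.2 then bounds all Repair probes by $2(r+1)$, and there are $r+1$ correction probes. This proves the claim by induction.

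The rule is therefore admissible and δ-safe. A probe is two calls, and a rejection after halting uses one call. The total is at most six calls per rejection.

**Accounts.** Fix an instance and assume the event of Lemma 4.1(b). We bound the number of covered rounds that are rejected.

For each node $o$ with $y(o)>0$, the analysis maintains a nonnegative measure $q_o$ on the nodes, initially zero, with total mass $Q_o$. It represents the share of the algorithm's weight credited to $o$. We keep two invariants.

- **(I1)** $\sum_oq_o(u)\le z(u)$ for every $u$.
- **(I2)** If $q_o(u)>0$, then $o\preceq u$, and every live descendant of $o$ is a descendant of $u$.

Changes of the live set preserve (I2). Indeed, a newly live descendant of an existing node $o$ is a child of a previously live descendant of $o$. The accounts change only in covered rounds that are rejected.

Consider such a round $t$. If $o\preceq v_t$, then (I2) places the support of $q_o$ on the path from $o$ to $v_t$. On this path, $\hat a_t(u)\ge a_t(u)\ge a_t(o)$. By (I1) and Lemma 4.1(c),
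$$\sum_{o\preceq v_t}Q_o\,a_t(o)\le55.$$
Call $o\preceq v_t$ *deficient* if $Q_o<110\,y(o)$. The other nodes contribute at most $1/2$ to (3), so
$$S:=\sum_{o\text{ deficient}}y(o)a_t(o)\ge\tfrac12 .$$

For each deficient $o$, put $\alpha_o=a_t(o)/\max\{S,1\}$. Let $\rho(o)$ be the deepest common ancestor of the live descendants of $o$. It is the shallowest of the nodes $v_t\wedge f$ over those descendants $f$, so $\rho(o)\in R_t$. Update the account in two steps:

1. Multiply $q_o$ by $1+\eta\alpha_o$.
2. Add mass $\eta\alpha_oy(o)/w$ at $\rho(o)$.

Invariant (I2) is preserved by the choice of $\rho(o)$. Over all accounts, the first step adds at most $\eta\hat a_t(u)z(u)$ at each $u\preceq v_t$. The second adds at most $\eta/w\le\eta/|R_t|$ in total, all within $R_t$. The update (2) pays for both, so (I1) is preserved.

**Potential.** Let
$$\Phi=\sum_{o:\,y(o)>0}y(o)\log_2\Big(1+\frac{wQ_o}{y(o)}\Big).$$
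The account update multiplies $1+wQ_o/y(o)$ by exactly $1+\eta\alpha_o$. Since $\log_2(1+s)\ge s$ on $[0,1]$, the potential rises by at least
$$\eta\sum_{o\text{ deficient}}y(o)\alpha_o=\eta\min\{S,1\}\ge\frac1{112}.$$
Only deficient accounts are updated, and the multiplier is at most 2. Hence $1+wQ_o/y(o)\le222w$ at all times. As Φ starts at zero, at most $112\log_2(222w)\sum_oy(o)$ covered rounds are rejected.

At most Γ uncovered rounds are rejected. The complement of the event in Lemma 4.1(b) contributes at most $6n\cdot\frac1n$ expected calls. The cost is thus $O(\kappa\log(2w))\,\Gamma$, and $\Gamma\le10\,\mathrm{OPT}$ by Theorem 4.2. ∎

### A.4 Proof for Theorem 5.1

**Lemma A.3 (Limited Reuse of a Call).** Draw an instance at random from a finite family, and let $M$ be its number of non-free rounds. Let $\mathcal H_t$ record the instance through round $t$, including the qualities of existing nodes. Suppose a δ-safe generator calls, in each round $t$, only at nodes $u$ satisfying
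$$\mathbb E\Big[\sum_{s\ge t}c_s(u)\,\Big|\,\mathcal H_t\Big]\le A.$$
Then its average cost $\bar C$ satisfies
$$\bar C\ge\frac{3\,\mathbb EM}{4(1+2A)}.$$

*Proof.* Given $\mathcal H_t$, the calls in round $t$ are independent of the rest of the instance. Hence $\mathbb E\sum_tS_t\le A\bar C$. Every rejection costs a call, so summing Lemma A.1 over non-free rounds gives $\mathbb EM-\bar C\le\mathbb EM/4+2A\bar C$. ∎

It suffices to construct families with $\bar C=\Omega(\log W)\,\mathbb E\Gamma$. Some member then has cost $\Omega(\log W)\,\Gamma$, and $\mathrm{OPT}=O(\Gamma)$ when $\kappa\le2$. Each instance below has a non-free draft, so $\mathrm{OPT}\ge\Gamma/10>0$. Bounded values of $W$ need no argument, because every cost is at least OPT.

**(a) Construction.** Put $k=W-1\ge4$ and $m=\lceil4\sigma^2L\rceil$. Let $G$ be geometric with $\Pr(G\ge g)=2^{1-g}$ for $g\ge1$, so that $\mathbb EG=2$.

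The root has height $k$. Each node of height $i\ge1$ independently has $\min\{G,k\}$ children of height $i-1$. A node of height $i$ has quality
$$\frac12-\sigma\sqrt{\frac{L}{m2^i}}.$$
These qualities lie in $[0,1]$ and descend along branches.

The tree is revealed depth first, and the live set is the current path from the root. Each internal node has one free round when it is created. Each leaf has $m$ rounds with draft score $1/2$. An ancestor of height $i$ then has coefficient $1/(m2^i)$.

The width and depth are $W$. We may take $n=m(k+1)k^k$. Since $\ln^2(2n)$ grows only as $\ln^2L$ for fixed σ and $W$, we have $\kappa\le2$ for small δ.

**Cost of any generator.** A new subtree of height $h$ has at most $m2^h$ non-free rounds in expectation. Given the past, each proper ancestor of the current node has at most one further child in expectation.

Suppose the current node has height $h$, and let $u$ be its ancestor of height $i$. The expected number of remaining non-free rounds below $u$ is at most
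$$m2^h+\sum_{\ell=h+1}^{i}m2^{\ell-1}=m2^i .$$
Existing nodes off the current path have no remaining rounds below them. Lemma A.3 therefore applies with $A=1$. Also,
$$\mathbb EM=m2^k(1-2^{-k})^k\ge m2^{k-1}.$$
It follows that $\bar C\ge m2^{k-3}$.

**Cost with hindsight.** Weight $m2^i$ on a node of height $i$ covers all rounds in its subtree. Alternatively, its children's subtrees can be covered separately. By induction and Jensen's inequality, the expected weight needed for a subtree of height $i$ is at most $m2^i\phi_i$, where $\phi_0=1$ and
$$\phi_i=\mathbb E\min\Big\{1,\frac{G\phi_{i-1}}2\Big\}=\phi_{i-1}\Big(1-\tfrac12\,\mathbb E\big(G-2/\phi_{i-1}\big)_+\Big).$$

Let $s=\lfloor\frac12\log_2k\rfloor\ge1$, and suppose that $\phi_k\ge2/s$. The sequence is nonincreasing, so $2/\phi_i\le s$ for all $i\le k$. Since $\mathbb E(G-s)_+=2^{1-s}$,
$$\phi_k\le(1-2^{-s})^k\le e^{-\sqrt k}<2/s,$$
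a contradiction. Hence $\mathbb E\Gamma\le m2^{k+1}/s$, and $\bar C\ge(s/16)\,\mathbb E\Gamma$.

**Beam version.** Represent each node by a growing chain of nodes of equal quality. When the depth-first search creates a node, attach it to the end of its parent's chain. At the same time, extend by one child the chain of every node that stays live.

The live chain ends have equal depth, and there are at most $W$ of them. A chain node contributes to a subset of the rounds served by the original node, with the same coefficient. The first node of the chain contributes to all of them. Both estimates above remain valid.

**(b)** Replace $W$ by the largest power of two $2^h\le W$, and let $\mu_i=\frac12-\frac{i}{2W}$ for $0\le i\le W$.

In $W$ free rounds, reveal the following tree level by level. It has a trunk $u_1,\dots,u_W$ with $\mu(u_i)=\mu_i$. From each $u_i$ with $i<W$, a side chain of quality $\mu_i$ runs down to the level of $u_W$. Let $f_i$ be its last node, and put $f_W=u_W$.

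Let $I_0=\{1,\dots,W\}$. For $1\le\ell\le h$, let $I_\ell$ be the left or right half of $I_{\ell-1}$, chosen by a fair coin. There follow $h+1$ rounds, indexed by $\ell=0,\dots,h$. If $I_\ell=\{l,\dots,r\}$, round ℓ presents a draft at $f_r$ with score $\mu_{l-1}$. The total number of rounds is at most $2W$.

A node of quality $\mu_i$ has a positive coefficient in round ℓ only if $i\in I_\ell$. Membership survives each step with probability $1/2$. Lemma A.3 thus applies with $A=2$, giving $\bar C\ge3(h+1)/20$.

If $I_h=\{i\}$, then $u_i$ is an ancestor of the presented prefix in all $h+1$ rounds. Its gap to each draft score is at least $1/(2W)\ge\sigma\sqrt L$. Weight 1 on $u_i$ covers all these rounds, so $\Gamma\le1$. ∎

### A.5 Proof for Theorem 5.2

**(a)** Use the mechanism of Section 4.2. When it rejects because $T<\Lambda$, probe every live prefix if they have equal depth, and otherwise probe only $v_t$. The working sample at $v_t$ is the correction. Each rejection adds at most one probe to any path from the root. The rule is local and admissible, hence δ-safe.

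Fix a beam-search instance and assume the event of Lemma 4.1(b). Keep balances $Q_o\le56\,y(o)$, initially zero. We show that each covered rejection can distribute one further unit among the ancestors of its prefix.

Consider a covered rejection in round $t$ and an earlier one in round $s$. The path to $v_t$ contains exactly one $f\in F_s$, and $f$ was probed in round $s$. Every ancestor $o$ of $v_t$ that existed in round $s$ satisfies $o\preceq f$, so $a_t(o)\le a_t(f)$. The unit distributed in round $s$ therefore contributes at most $a_t(f)$ to $\sum_oQ_oa_t(o)$.

Probe counts are themselves backed weights. Summing over $s$ and applying Lemma 4.1(c) gives $\sum_oQ_oa_t(o)\le55$. By (3),
$$\sum_{o\preceq v_t}\big(56\,y(o)-Q_o\big)\ge\sum_{o\preceq v_t}\big(56\,y(o)-Q_o\big)a_t(o)\ge1 .$$
So there is room for the next unit.

Thus at most $56\sum_oy(o)$ covered rounds are rejected, and at most Γ others. Each rejection costs at most $2b$ calls, and the complementary event adds at most $2b$ expected calls. The cost is $O(\kappa b)\Gamma=O(\kappa b)\,\mathrm{OPT}$.

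**(b)** The root has quality $1/2$, and every other node has quality $1/2-\sigma\sqrt{L/m}\ge0$. Level 1 consists of $b$ children of the root. The root and level 1 each have one free round.

For $\ell=2,\dots,m+1$, level ℓ consists of $b$ children of one node of level $\ell-1$, chosen uniformly and independently. Each node of these levels receives one draft of score $1/2$. The live set is the current level. There are $n=bm+2$ rounds, so $\kappa\le2$ for small δ.

The root has coefficient 0, and every other ancestor has coefficient $1/m$. Weight $m$ on the chosen node of level 1 covers all non-free rounds, so $\Gamma\le m$. Live prefixes are siblings, so $w\le2$. By Theorems 4.2 and 4.3, Algorithm 1 has cost $O(m)$.

A live non-root node has at most one non-free round of its own. With probability at most $1/b$ it becomes the parent of the next level, and it then serves at most $bm$ further rounds. For a local generator, Lemma A.3 therefore applies with $A=2\ge(1+m)/m$ and $M=bm$. This gives $\bar C\ge3bm/20$. ∎

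### A.6 Further Discussion on the Descent Assumption

Suppose the generator is told that $\mu(\text{child})\le\gamma\,\mu(\text{parent})$, in line with Wang et al. (2025, Assumption 4.4), and that the depth $K$ satisfies $\gamma^K\ge1/2$. Divide all scores at distance $d$ from the root by $\gamma^d$, and cap draft scores at 1. The rescaled qualities range over exactly those allowed by Assumption 3.1. The noise level at each node is known and lies in $[\sigma,2\sigma]$.

By adding independent Gaussian noise, our model with noise σ can simulate this model, which in turn can simulate ours with noise $2\sigma$. Both simulations preserve safety, locality and the number of calls. Doubling σ increases Γ by at most a factor of 4. All our cost bounds therefore carry over up to constants.

For a known decay with $\gamma^K<1/2$, Algorithm 1 remains safe and its bound in terms of Γ still holds. Our lower bounds do not cover generators that exploit such a decay.
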